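\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\def\hG{\widehat{G}}
\def\hA{\widehat{A}}
\def\eE{{\mathbb E}}
\def\rR{{\mathbb R}}
\def\weakly{\stackrel{d}{\longrightarrow}}
\newenvironment{pf}{\noindent\textit{Proof:} }{\hfill$\square$\medskip}

\title{Bandlimited Signal Reconstruction From Ordered Samples:
A Proof by One Integration by Parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A periodic bandlimited field is sampled at $n$ independent uniform
locations, of which only the order is revealed. Kumar (2013) gave an
estimate of the field that is consistent, has distortion $O(1/n)$, and
is asymptotically normal. His analysis quotes three asymptotic results
on sample quantiles, together with Bernstein's inequality.

Here the three properties are derived from one identity, obtained by
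integrating by parts on a simplex. The distribution of an individual
order statistic is never computed. No law of large numbers, central
limit theorem, or Bernstein inequality is used. The distortion bound has
the original constant, and its relative error term $O(1/\sqrt n)$ is
replaced by $4/n$, valid for every $n$.
\end{abstract}

\section{Introduction}

Consider sensors that are scattered at random over an interval and
cannot report where they have landed. Suppose that the field they
measure is a trigonometric polynomial of degree $b$, so that its values
on a regular grid of $2b+1$ points determine it. If the left-to-right
order of the $n$ sensors is known, then the sensor of rank about $nu$
can stand in for the grid point $u$. Interpolating these readings gives
the estimate of Kumar~\cite{kumar13}.

The main result of~\cite{kumar13} is that $n$ times the distortion of
this estimate is at most $\pi^2b^2(2b+1)[1+O(1/\sqrt n)]$. It is
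accompanied by a consistency theorem and a central limit theorem. This
note proves all three, for the same estimate and under the same
hypotheses, from one fact about the deployment: the sorted locations are
uniformly distributed on a simplex.

The contributions are the following:
\begin{enumerate}
\item The distortion bound is proved in the finite-sample form
$\pi^2b^2(2b+1)(1+4/n)$, by applying an integration-by-parts identity
to a constant and to a linear function.
\item The same identity gives almost-sure consistency when applied to a
cubic, and the joint central limit when applied to a complex
exponential.
\end{enumerate}

\noindent\textit{Prior art:} Sampling at unknown locations was treated
in discrete time by Marziliano and Vetterli~\cite{mv}, and for finitely
many ordered samples by Browning~\cite{browning}. The model, the
estimate, and the results reproved here are due to
Kumar~\cite{kumar13}, as is the reduction from field error to location
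error. His three proofs rest, respectively, on the Bahadur
representation, a moment expansion, and the joint central limit theorem
for quantiles (see~\cite[Ch.~10]{dn}). His later papers use a different
estimate to handle noise~\cite{kumar15} and renewal
sampling~\cite{kumarmobile}.

The quoted results can be traded for more elementary classical
arguments. One can derive the Beta density of an order statistic and
compute its moments from Beta integrals; see~\cite[Remark~1]{cdr} for
the resulting mean-squared error. Joint normality then takes a second
argument. Either the order statistics are written as ratios of sums of
exponential variables~\cite{dn}, or they are converted to counts and the
Lindeberg--Feller theorem is applied~\cite[Appendix]{swanson}.

By comparison, the proof below needs no marginal density, Beta integral,
or reduction to independent sums. One computation of a divergence
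replaces all of them. The identity it yields is known in other
coordinates: it is a first-order form of the Stein identity for the
Dirichlet distribution~\cite[Lemma~3.1]{grr}, and its one-variable case
is the Stein identity for the Beta distribution~\cite{gr}. Deducing
normality from a differential equation for the characteristic function
is the method of Stein and Tikhomirov~\cite{stein,tikhomirov}, and the
use of fourth moments for almost-sure convergence goes back to Cantelli.
What is offered here is the short proof obtained by bringing these ideas
to the sampling problem.

\noindent\textit{Organization:} Section~\ref{sec:setup} fixes the model
and proves the identity. Section~\ref{sec:results} derives the three
theorems, and Section~\ref{sec:conclusions} concludes.

\section{Problem setup and a useful identity}
\label{sec:setup}

The field is described first, then the sensors, and then the identity.

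\subsection{Field model and two elementary properties}

Let $b\ge1$ be an integer and put $m:=2b+1$. The field is a real-valued
function
\begin{align}
g(t)=\sum_{k=-b}^{b}a_k\exp(j2\pi kt),\qquad |g(t)|\le1. \nonumber
\end{align}
The symbol $\|\cdot\|_2$ denotes the ${\cal L}^2[0,1]$ norm of a
function and the Euclidean norm of a vector. With
$\vec a:=(a_{-b},\ldots,a_b)^T$, orthonormality of the exponentials
gives $\|\vec a\|_2=\|g\|_2\le1$. By the Cauchy--Schwarz inequality,
\begin{align}
L:=\|g'\|_\infty\le2\pi b\sum_k|a_k|\le2\pi b\sqrt m. \label{eq:L}
\end{align}

Define the grid $u_l:=l/m$, $0\le l\le2b$, and the $m\times m$ matrix
$[\Phi_b]_{l,k}:=\exp(j2\pi ku_l)$. The vector
$\vec g:=(g(u_0),\ldots,g(u_{2b}))^T$ equals $\Phi_b\vec a$. The
geometric sum $\sum_l\exp(j2\pi dl/m)$ vanishes for integers
$0<|d|<m$. Hence $\Phi_b/\sqrt m$ is unitary, and
\begin{align}
\vec a=\frac1m\Phi_b^\dagger\vec g, \label{eq:a}
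\end{align}
where $\dagger$ denotes the conjugate transpose.

\subsection{Sensor deployment and distortion}

The locations $U_1,U_2,\ldots$ are independent and uniform on $[0,1]$.
Write $X_1\le\cdots\le X_n$ for the first $n$ of them in increasing
order, and put $N:=n+1$. Sorting maps each of $n!$ congruent pieces of
the unit cube isometrically onto the simplex
\begin{align}
S:=\{x\in\rR^n:0\le x_1\le\cdots\le x_n\le1\}, \nonumber
\end{align}
so $\vec X:=(X_1,\ldots,X_n)$ is uniform on $S$.

The sensor assigned to the grid point $u_l$ has rank
$r_l:=\lfloor nu_l\rfloor+1\in\{1,\ldots,n\}$. Its location error and
the rounding error in its rank are
\begin{align}
\Delta_l:=X_{r_l}-u_l,\qquad \delta_l:=r_l-Nu_l. \nonumber
\end{align}
Their dependence on $n$ is suppressed. Clearly $|\Delta_l|\le1$. Also
$|\delta_l|\le1$, because $\delta_l$ is the difference of $r_l-nu_l$ and
$u_l$, which both lie in $[0,1]$. The distortion of an estimate $\hG$ is
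$\eE\|\hG-g\|_2^2$.

\subsection{Integration by parts on the simplex}

For $x,y\in[0,1]$ let $\kappa(x,y):=\min(x,y)-xy$.

\begin{lemma}
\label{lem:ibp}
For $1\le r\le n$ and every continuously differentiable
$f:\rR^n\to{\mathbb C}$,
\begin{align}
\eE\big[(NX_r-r)f(\vec X)\big]
=\sum_{s=1}^n\eE\big[\kappa(X_r,X_s)\,\partial_sf(\vec X)\big].
\label{eq:ibp}
\end{align}
\end{lemma}

\begin{pf}
Let $v$ be the vector field on $S$ with components
$v_s:=\kappa(x_r,x_s)$. It is tangent to every face of $S$, since
$v_1=0$ where $x_1=0$, $v_s=v_{s+1}$ where $x_s=x_{s+1}$, and $v_n=0$
where $x_n=1$. On $S$ we have $v_s=x_s(1-x_r)$ for $s\le r$ and
$v_s=x_r(1-x_s)$ for $s>r$. Thus $v$ is polynomial, and
\begin{align}
\operatorname{div}v&=(r-1)(1-x_r)+(1-2x_r)-(n-r)x_r \nonumber\\
&=r-Nx_r. \nonumber
\end{align}
The field $fv$ has no flux through the boundary, so the divergence
theorem gives $\int_S(f\operatorname{div}v+v\cdot\nabla f)=0$. This
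is~(\ref{eq:ibp}).
\end{pf}

Take $r=r_l$. Then $NX_r-r=N\Delta_l-\delta_l$ and
$\kappa(X_r,X_r)=X_r(1-X_r)\le1/4$. The choices $f=1$, $f=x_r-u_l$, and
$f=(x_r-u_l)^3$ give in turn
\begin{align}
N\,\eE\Delta_l&=\delta_l, \nonumber\\
N\,\eE\Delta_l^2&\le\delta_l\,\eE\Delta_l+\frac14
\le\frac1N+\frac14, \label{eq:second}\\
N\,\eE\Delta_l^4&\le\delta_l\,\eE\Delta_l^3+\frac34\,\eE\Delta_l^2
\le2\,\eE\Delta_l^2\le\frac2N. \label{eq:fourth}
\end{align}
The last line uses $|\delta_l\Delta_l|\le1$, and then (\ref{eq:second})
with $N\ge2$.

\section{Estimation from randomly located samples}
\label{sec:results}

The need for order information is recalled first. The estimate is
analyzed afterwards.

\subsection{Unordered samples do not determine $g(t)$}

The obstruction, observed in~\cite{kumar13}, is translation. For any
$\theta$, the variables $(U_i-\theta)\bmod1$ are again independent and
uniform. The infinite sequence of readings therefore has the same law
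for $g(t)$ as for $g(t-\theta)$. For example, no rule based on the
readings can distinguish $\cos2\pi t$ from $\sin2\pi t$.

\subsection{Estimation of $g(t)$ from ordered samples}

When the order is known, the vector
$\vec G:=(g(X_{r_0}),\ldots,g(X_{r_{2b}}))^T$ is observed. The estimate
of~\cite{kumar13} is
\begin{align}
\vec A:=\frac1m\Phi_b^\dagger\vec G,\qquad
\hG(t):=\sum_{k=-b}^b\hA_k\exp(j2\pi kt), \label{eq:est}
\end{align}
where $\hA_{-b},\ldots,\hA_b$ are the entries of $\vec A$. By
(\ref{eq:a}), the unitarity of $\Phi_b/\sqrt m$, and the mean value
theorem,
\begin{align}
\|\hG-g\|_2^2=\|\vec A-\vec a\|_2^2
=\frac{\|\vec G-\vec g\|_2^2}{m}
\le\frac{L^2}{m}\sum_{l=0}^{2b}\Delta_l^2. \label{eq:error}
\end{align}

The following theorems contain Theorems~3.1--3.3 of~\cite{kumar13}, in
the same order. Consistency comes first.

\begin{theorem}[Consistency]
\label{thm:consistency}
As $n\to\infty$, both $\|\vec A-\vec a\|_2$ and $\sup_t|\hG(t)-g(t)|$
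tend to zero almost surely and in mean square.
\end{theorem}

\begin{pf}
By (\ref{eq:second}), $\eE\Delta_l^2\to0$. By (\ref{eq:fourth}), the sum
of $\Delta_l^4$ over all $n$ has finite mean, so $\Delta_l\to0$ almost
surely. Now use (\ref{eq:error}) and the Cauchy--Schwarz bound
$|\hG(t)-g(t)|\le\sqrt m\,\|\vec A-\vec a\|_2$.
\end{pf}

The main theorem is next.

\begin{theorem}[Distortion]
\label{thm:distortion}
For every $n\ge1$,
\begin{align}
n\,\eE\|\hG-g\|_2^2\le\frac{L^2}{4}\Big(1+\frac4n\Big)
\le\pi^2b^2(2b+1)\Big(1+\frac4n\Big). \nonumber
\end{align}
\end{theorem}

\begin{pf}
By (\ref{eq:second}), $n\,\eE\Delta_l^2\le\frac14+\frac1n$ for each $l$.
Taking expectations in (\ref{eq:error}) gives the first inequality, and
(\ref{eq:L}) gives the second.
\end{pf}

For the central limit, define the real $m\times m$ matrix
\begin{align}
[K]_{l,i}:=g'(u_l)\,\kappa(u_l,u_i)\,g'(u_i). \nonumber
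\end{align}
It is positive semidefinite, because $\kappa(x,y)$ is the covariance of
the indicators of $\{U_1\le x\}$ and $\{U_1\le y\}$. Let $\vec h(t)$ be
the real vector with entries
$h_l(t):=\frac1m\sum_{k=-b}^b\exp(j2\pi k(t-u_l))$. Gaussian laws are
allowed to be degenerate.

\begin{theorem}[Central limit]
\label{thm:clt}
Let $\vec Z\sim{\cal N}(\vec0,K)$. Then
$\sqrt n(\vec G-\vec g)\weakly\vec Z$. Consequently, for every $t$,
\begin{align}
\sqrt n(\vec A-\vec a)&\weakly\vec Y:=\frac1m\Phi_b^\dagger\vec Z,
\nonumber\\
\sqrt n(\hG(t)-g(t))&\weakly
{\cal N}\big(0,\vec h(t)^TK\vec h(t)\big). \nonumber
\end{align}
The centered complex Gaussian vector $\vec Y$ satisfies
$\eE\vec Y\vec Y^\dagger=\Phi_b^\dagger K\Phi_b/m^2$ and
$\eE\vec Y\vec Y^T=\Phi_b^\dagger K\overline{\Phi}_b/m^2$.
\end{theorem}

\begin{pf}
Fix $\vec c\in\rR^m$. Put $w_l:=c_lg'(u_l)$,
$\sigma^2:=\vec c^{\,T}K\vec c$, and
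\begin{align}
W:=\sqrt N\sum_lw_l\Delta_l,\qquad
V:=\sum_{l,i}w_lw_i\,\kappa(X_{r_l},X_{r_i}). \nonumber
\end{align}
Since $X_{r_l}\to u_l$ almost surely and $\kappa$ is bounded and
continuous, $\eE|V-\sigma^2|\to0$. Apply (\ref{eq:ibp}) with $r=r_l$ and
$f(\vec X)=e^{j\tau W}$, multiply by $w_l/\sqrt N$, and sum over $l$.
The result is
\begin{align}
\eE\big[(W-\beta)e^{j\tau W}\big]=j\tau\,\eE\big[Ve^{j\tau W}\big],
\nonumber
\end{align}
where $\beta:=\sum_lw_l\delta_l/\sqrt N\to0$. Hence
$\psi(\tau):=\eE e^{j\tau W}$ satisfies, for $0\le\tau\le1$,
\begin{align}
|\psi'(\tau)+\sigma^2\tau\psi(\tau)|
\le|\beta|+\eE|V-\sigma^2|\longrightarrow0. \nonumber
\end{align}
So the derivative of $e^{\sigma^2\tau^2/2}\psi(\tau)$ tends to zero
uniformly on $[0,1]$. As $\psi(0)=1$, it follows that
$\psi(1)\to e^{-\sigma^2/2}$.

By Taylor's theorem, $\sqrt N\,\vec c^{\,T}(\vec G-\vec g)$ differs from
$W$ by at most $\frac12\sqrt N\|g''\|_\infty\sum_l|c_l|\Delta_l^2$,
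whose mean tends to zero by (\ref{eq:second}). Therefore
\begin{align}
\eE\exp\big(j\sqrt N\,\vec c^{\,T}(\vec G-\vec g)\big)
\longrightarrow\exp\big(-\vec c^{\,T}K\vec c/2\big) \nonumber
\end{align}
for every $\vec c$. Pointwise convergence of characteristic functions to
that of $\vec Z$ implies convergence in distribution to $\vec Z$
(L\'evy's continuity theorem~\cite{durrett}). Since $n/N\to1$, the first
claim follows. The others follow from the linear relations
$\vec A-\vec a=\frac1m\Phi_b^\dagger(\vec G-\vec g)$ and
$\hG(t)-g(t)=\vec h(t)^T(\vec G-\vec g)$.
\end{pf}

Two remarks close the section. First, the grid point $u_0=0$ needed no
separate treatment. It lies outside the range $0<p<1$ of the quantile
central limit theorem quoted in~\cite{kumar13}.

Second, the crude slope bound (\ref{eq:L}) suffices because
(\ref{eq:error}) uses unitarity exactly, whereas the corresponding step
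in~\cite{kumar13} loses a factor $m$. If Bernstein's inequality
$L\le2\pi b\|g\|_\infty$ is admitted, as it is there, then the first
inequality of Theorem~\ref{thm:distortion} gives the smaller bound
$\pi^2b^2(1+4/n)$.

\section{Conclusions}
\label{sec:conclusions}

Kumar's estimate of a bandlimited field from ordered samples was
analyzed without the asymptotic theory of order statistics. A vector
field tangent to the faces of the simplex gave an exact identity for the
sorted locations. Three polynomial test functions then gave consistency
and a distortion bound for every sample size, and an exponential test
function gave the central limit.

\begin{thebibliography}{99}

\bibitem{kumar13}
A.~Kumar, ``Bandlimited signal reconstruction from the distribution of
unknown sampling locations,'' arXiv:1303.1285, 2013.

\bibitem{mv}
P.~Marziliano and M.~Vetterli, ``Reconstruction of irregularly sampled
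discrete-time bandlimited signals with unknown sampling locations,''
\emph{IEEE Trans. Signal Process.}, vol.~48, no.~12, pp.~3462--3471,
2000.

\bibitem{browning}
J.~Browning, ``Approximating signals from nonuniform continuous time
samples at unknown locations,'' \emph{IEEE Trans. Signal Process.},
vol.~55, no.~4, pp.~1549--1554, 2007.

\bibitem{dn}
H.~A. David and H.~N. Nagaraja, \emph{Order Statistics}, 3rd~ed. Wiley,
2003.

\bibitem{kumar15}
A.~Kumar, ``On bandlimited signal reconstruction from the distribution
of unknown sampling locations,'' \emph{IEEE Trans. Signal Process.},
vol.~63, no.~5, 2015.

\bibitem{kumarmobile}
A.~Kumar, ``Bandlimited spatial field sampling with mobile sensors in
the absence of location information,'' arXiv:1509.03966, 2015.

\bibitem{cdr}
M.~Cardone, A.~Dytso, and C.~Rush, ``Entropic CLT for order
statistics,'' arXiv:2205.04621, 2022.

\bibitem{swanson}
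J.~Swanson, ``Fluctuations of the empirical quantiles of independent
Brownian motions,'' arXiv:0812.4102, 2008.

\bibitem{grr}
H.~L. Gan, A.~R\"ollin, and N.~Ross, ``Dirichlet approximation of
equilibrium distributions in Cannings models with mutation,''
arXiv:1602.07010, 2016.

\bibitem{gr}
L.~Goldstein and G.~Reinert, ``Stein's method for the Beta distribution
and the P\'olya--Eggenberger urn,'' \emph{J. Appl. Probab.}, vol.~50,
no.~4, pp.~1187--1205, 2013.

\bibitem{stein}
C.~Stein, ``A bound for the error in the normal approximation to the
distribution of a sum of dependent random variables,'' in \emph{Proc.
Sixth Berkeley Symp. Math. Statist. Probab.}, vol.~2, 1972,
pp.~583--602.

\bibitem{tikhomirov}
A.~N. Tikhomirov, ``On the convergence rate in the central limit theorem
for weakly dependent random variables,'' \emph{Theory Probab. Appl.},
vol.~25, no.~4, pp.~790--809, 1980.

\bibitem{durrett}
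R.~Durrett, \emph{Probability: Theory and Examples}, 2nd~ed. Duxbury
Press, 1996.

\end{thebibliography}

\end{document}
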